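# Minimal Smooth Relaxations of Plastic Impacts with Application to Planar and Spatial Walking

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks how many states must be added to the hybrid model of a walking robot before it can be approximated by smooth control systems which retain the physical state. We treat serial chains with revolute joints, point feet and plastic impacts. In the plane, the impact map is invertible at every posture or at none, and no extra state is ever needed. In space, two extra states suffice for any number of joints, and an open set of seven-joint chains needs both. We then consider a spatial five-link biped with ball hips and axisymmetric leg links. Under explicit conditions on its inertias it has a single critical knee angle, about 20° for cylindrical links ten diameters long. It needs exactly one extra state if it may land with a knee at this angle, and none otherwise. The upper bounds come with convergence of costs, and of their directional derivatives at inputs which are continuous at the impact times. The lower bounds rule out even the convergence of trajectories.

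## 1. INTRODUCTION

Walking robots are commonly modeled as hybrid systems, in which Lagrangian motion is interrupted by a plastic impact at each step (Grizzle et al. (2014)). The jumps can be removed by gluing the guard to its image under the reset map (Simic et al. (2005)). Westenbroek et al. (2018, 2021) smooth the dynamics on the resulting hybrid manifold, and so optimize walking motions without fixing the number of steps.

The construction requires the reset to be a diffeomorphism onto its image. Westenbroek et al. (2021) state that their planar five-link biped has this property. Westenbroek et al. (2018) observe that walking models often do not, and suggest adding auxiliary states. This raises two questions. Which walkers have an invertible reset? And when the reset is not invertible, how many auxiliary states does a smooth approximation need?

Rank-deficient resets have mainly been studied through their effect on Poincaré maps (Wendel and Ames (2010)). Under constant-rank hypotheses, Burden et al. (2015) reduce an autonomous hybrid system to a smooth one near a periodic orbit. Teng et al. (2026) embed the glued space of an $n$-dimensional system in $\mathbb R^m$, $m>2n$, with a continuous vector field. That flows may need extra dimensions is also familiar for neural ODEs (Dupont et al. (2019); Kuehn and Kuntz (2023)). To our knowledge, none of this work determines the number needed by a walking robot.

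We find the sharp bound for serial revolute chains with point feet. It is zero in the plane and two in space. For a spatial five-link biped satisfying Assumption 1 below we find the exact number, which is one as soon as the guard contains a certain knee angle. Thus no choice of strip or interpolation can extend a same-dimension smoothing to all landings of that robot.

Two classical ideas enter the proofs. The first is to write an impact as conservation of the angular momenta of sub-chains, which gives a triangular matrix for the compass gait (Goswami et al. (1998)). The second is the double-point obstruction to lifting a map to an embedding (see Melikhov (2017, 2020)), which we use in a form that is stable under uniform approximation. The proofs of the theorems are in the Appendix.

*Preliminaries:* We write $A\oplus B$ for a block-diagonal matrix and $0_k$ for the $k\times k$ zero matrix. Inputs and their variations are bounded and measurable, and $D\mathcal L(u;\delta u)$ is the directional derivative of $\mathcal L$. We use the Borsuk–Ulam theorem in the following form: a continuous odd map from $S^p$ to $\mathbb R^{p'}$ has a zero if $p'\le p$ (Matoušek (2003)).

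## 2. (RELAXED) WALKING MODELS

### 2.1 Walkers

**Definition 1.** A *walker* in $\mathbb R^d$, $d\in\{2,3\}$, consists of

1. rigid links $0,\dots,N$ with compactly supported mass distributions $\mu_l\ge0$;
2. revolute joints $1,\dots,N$, where joint $j$ connects links $j-1$ and $j$;
3. point feet $a$ and $b$, fixed in links $0$ and $N$;
4. an open set $\Theta$ of joint angle vectors, called *shapes*, on which $a\ne b$ and the kinetic energy is positive definite.

Bipeds with a rigid torso and unbranched legs are walkers, since the torso lies on the path from one foot to the other. Massless links are allowed, so a ball joint may be modeled by three concurrent revolute joints.

Modulo translations the configuration space is $Q=SO(d)\times\Theta$. Its dimension $r$ is $N+1$ in the plane and $N+3$ in space. Let $X_j$ be the velocity field of a unit-rate rotation about joint $j$, counterclockwise in the plane. A *motion* is a list $V=(V_0,\dots,V_N)$ of rigid velocity fields with $V_j-V_{j-1}\in\mathbb RX_j$. Kinetic energy gives the inner product
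$$\langle V,V'\rangle=\sum_l\int V_l\cdot V_l'\,d\mu_l .$$
Let $\mathcal V_a$ and $\mathcal V_b$ be the spaces of motions with $V_0(a)=0$ and with $V_N(b)=0$. Each is identified with $T_qQ$.

The plastic impact of foot $b$ is the orthogonal projection
$$\Delta(q):\mathcal V_a\to\mathcal V_b .$$
The impact of foot $a$ is its adjoint. In body-fixed frames, $\Delta$ depends only on the shape.

### 2.2 The Hybrid Model

Take two copies of $TQ$, one for each stance foot, and let $n=2r$. Let $h$ be the height of the swing foot above level ground. The domain is
$$D=\{h>0\}\cup\{h=0,\ \dot h\ne0\}.$$
The continuous dynamics are $f(x,u)=f_0(x)+g(x)u$. They are smooth and of second order, so $g$ has no $q$-component and $\dot h$ does not depend on $u$.

The reset $R$ keeps $q$, applies the impact map to $\dot q$, and changes the stance foot. The guard $G$ may be any open subset of
$$G_{\max}=\{x\in\partial D:\ \dot h(x)<0<\dot h(R(x))\},$$
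the set of states at which one foot lands and the other lifts off. An execution which lands outside $G$ terminates. We call this system $\mathcal H$.

A triple $(\xi_0,u,T)$ is *admissible* if the execution $\xi$ from $\xi_0$ under $u$ exists on $[0,T]$, has finitely many impacts, and begins and ends in $int(D)$.

### 2.3 Relaxations with Auxiliary States

**Definition 2.** A *relaxation of $\mathcal H$ with $k$ auxiliary states* is a family of smooth controlled vector fields $F^\varepsilon$ on $(n+k)$-manifolds $\mathcal M^\varepsilon$, each containing $int(D)\times\mathbb R^k$ as an open subset, with the following property. For every admissible $(\xi_0,u,T)$ there is a neighborhood $W$ of $\xi_0$ such that

1. for small $\varepsilon$, the integral curves from $W\times\{0\}$ exist on $[0,T]$ and end in $int(D)\times\mathbb R^k$;
2. the $D$-components of their end points converge to the hybrid end points as $\varepsilon\to0$, uniformly on $W$.

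We write $k(\mathcal H)$ for the least possible $k$.

The construction of Westenbroek et al. (2021) has this form with $k=0$. The definition leaves the treatment of the guard completely free and asks nothing of derivatives.

## 3. COUNTING AUXILIARY STATES

### 3.1 A Sufficient Condition

The impact map need not be invertible. It is enough that it becomes a limit of invertible maps once states are added.

**Definition 3.** A smooth square matrix function $A$ is *$k$-invertible* if $A\oplus0_k$ is a locally $C^1$ limit of smooth, everywhere invertible matrix functions.

**Lemma 1.**

(i) Invertible matrix functions are $k$-invertible. Products and transposes of $k$-invertible functions are $k$-invertible.

(ii) Every triangular matrix function is $1$-invertible.

(iii) An $r\times r$ matrix function is $k$-invertible if it has a triangular $(r-k)\times(r-k)$ submatrix with constant diagonal.

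*Proof.* For (i), use $A\oplus\varepsilon I$, and multiply or transpose approximations. For (ii), factor the matrix column by column into unipotent matrices and matrices $\mathrm{diag}(1,\dots,\lambda,\dots,1)$. The latter are $1$-invertible because $\begin{pmatrix}\lambda&-\varepsilon\\ \varepsilon&0\end{pmatrix}$ is invertible. For (iii), write the matrix as $\begin{pmatrix}L&B\\C&E\end{pmatrix}$, where $L$ is the triangular submatrix. Then
$$\begin{pmatrix}L+\varepsilon I&B&0\\ C&E&-\varepsilon I\\ 0&\varepsilon I&0\end{pmatrix}$$
is everywhere invertible for small $\varepsilon>0$. ∎

By (i), the $k$-invertibility of $\Delta$ does not depend on the choice of frames and passes to its adjoint. Now consider a cost with smooth $\ell_r$ and $\ell_f$,
$$\mathcal L(u)=\int_0^T\ell_r(\xi(t),u(t))\,dt+\ell_f(\xi(T)).$$

**Theorem 1.** *Suppose $\Delta$ is $k$-invertible on an open set containing all configurations which occur in $G$. Then $\mathcal H$ has a relaxation with $k$ auxiliary states. This relaxation carries smooth running and terminal costs such that $\mathcal L^\varepsilon(u)\to\mathcal L(u)$ for every admissible triple. If $u$ is also continuous at the impact times, then for every $\delta u$*
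$$\lim_{\varepsilon\to0^+}D\mathcal L^\varepsilon(u;\delta u)=D\mathcal L(u;\delta u).$$

### 3.2 An Obstruction

Suppose $\Delta$ has corank $c\ge1$ at a shape $\theta_*$. Block elimination gives smooth frames near $\theta_*$ in which $\Delta=S(\theta)\oplus I$, where $S$ is $c\times c$ and $S(\theta_*)=0$.

**Definition 4.** The shape $\theta_*$ is *transversally singular of corank $c$* if $S$ is a submersion at $\theta_*$.

Equivalently, the derivatives of $\Delta$ induce every linear map from its kernel to its cokernel. The condition is therefore independent of the frames. For $c=1$ it says that $\det\Delta$ vanishes with nonzero differential.

**Theorem 2.** *If $G$ contains a state whose shape is transversally singular of corank $c$, then $k(\mathcal H)\ge c$.*

**Remark 1.** The map $\Delta$ depends smoothly on the positions of the joints and feet, and on the masses and first and second moments of the links. For $G=G_{\max}$, the implicit function theorem shows that the hypothesis of Theorem 2 survives small changes of all these parameters.

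### 3.3 The Momentum Matrix

Given frames $(E_j)$ of $\mathcal V_a$ and $(E_i')$ of $\mathcal V_b$, define
$$P_{ij}=\langle E_i',E_j\rangle .$$
The matrix of $\Delta$ is $M^{-1}P$, where $M$ is the Gram matrix of $(E_i')$. Hence both criteria may be checked on $P$.

Let $X_0$ be a unit-rate rotation about an axis through $a$ which is fixed in link $0$. Define $X_{N+1}$ likewise at $b$ in link $N$. For $0\le i,j\le N$, let

- $E_j$ equal $X_j$ on links $j,\dots,N$, and zero on the others;
- $E_i'$ equal $X_{i+1}$ on links $0,\dots,i$, and zero on the others.

In the plane these are frames. In space we complete each with two more rigid rotations about the corresponding foot.

**Lemma 2.** The submatrix $(P_{ij})_{0\le i,j\le N}$ is lower triangular, with the constant diagonal
$$\kappa_i=\int X_i\cdot X_{i+1}\,d\mu_i .$$

*Proof.* If $j>i$, no link moves in both $E_i'$ and $E_j$. If $j=i$, only link $i$ does, and the axes of $X_i$ and $X_{i+1}$ are both fixed in that link. ∎

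## 4. APPLICATIONS

### 4.1 Planar Walkers

Let $p_1,\dots,p_N$ be the joints, and set $p_0=a$ and $p_{N+1}=b$. If link $i$ has mass $m_i$, center of mass $c_i$ and central moment of inertia $I_i$, then
$$\kappa_i=\int(x-p_i)\cdot(x-p_{i+1})\,d\mu_i=I_i+m_i(c_i-p_i)\cdot(c_i-p_{i+1}).$$
When $c_i$ lies between the two ends, $\kappa_i=0$ means that each end is the center of percussion for the other.

**Theorem 3.** *Every planar walker has $k(\mathcal H)=0$. Moreover, in absolute link angles,*
$$\det\Delta(q)=\frac{\kappa_0\kappa_1\cdots\kappa_N}{\det M_b(q)},$$
*where $M_b$ is the mass matrix for stance on $b$. Thus $R$ is a diffeomorphism onto its image if no $\kappa_i$ vanishes, and $\Delta$ is singular at every configuration otherwise.*

In the five-link biped the two hip joints coincide, so the constant of the torso is its moment of inertia about the hip. A leg link has $\kappa_i<0$ whenever its mass lies inside the circle having the link as a diameter. For such legs, Theorem 3 confirms the invertibility used by Westenbroek et al. (2021).

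### 4.2 Spatial Walkers

In space the triangular block of Lemma 2 misses two rows and two columns. In general this loss cannot be avoided.

**Theorem 4.** *Every spatial walker has $k(\mathcal H)\le2$. There is a nonempty open set of walkers with seven joints for which $k(\mathcal H)=2$ when $G=G_{\max}$.*

### 4.3 The Spatial Five-Link Biped

Consider a rigid torso joined to two identical legs by ball joints at hips $p$ and $p'$. Each leg consists of a shank (index $0$) and a thigh (index $1$), joined by a knee whose axis is perpendicular to both. The knee angle $\phi$ is zero when the leg is straight.

Link $i$ has length $\ell_i$ and mass $m_i$. Its center of mass lies on the link, at distance $\alpha_i$ from the lower end and $\beta_i=\ell_i-\alpha_i$ from the upper end. Its central inertia tensor is axisymmetric, with transverse moment $I_i$ and axial moment $J_i>0$. In this subsection $\kappa_i=I_i-m_i\alpha_i\beta_i$, as in the plane.

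**Assumption 1.**

(i) $\kappa_0<0$ and $\kappa_1<0$.

(ii) $\beta_0\le\ell_1$ and $\alpha_1\le\ell_0$.

(iii) The following bilinear form, which is a constant of the torso, is nondegenerate:
$$K_T(\omega',\omega)=\int(\omega'\times(x-p'))\cdot(\omega\times(x-p))\,d\mu_{\rm torso}.$$

Slender uniform links of equal length satisfy (i) and (ii). Condition (iii) holds for generic torsos, since $K_T$ is the inertia tensor about the hip when $p=p'$.

Put $J=J_0+J_1$ and $\gamma=m_0\alpha_0\ell_1+m_1\beta_1\ell_0$, and define
$$\Psi(\phi)=(J_0-\kappa_0)(J_1-\kappa_1)\sin^2\phi+J(\kappa_0+\kappa_1-\gamma\cos\phi).\tag{1}$$

**Theorem 5.** *Let Assumption 1 hold.*

*(i) If $\phi_a$ and $\phi_b$ are the two knee angles, then $\det\Delta$ is a smooth nonvanishing multiple of $\Psi(\phi_a)\Psi(\phi_b)$. The function $\Psi$ has exactly two zeros $\pm\phi_*$ on the circle. Both are simple, and $0<\phi_*<\pi$.*

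*(ii) If $G$ contains a state with a knee at $\pm\phi_*$, then $k(\mathcal H)=1$. Otherwise $R$ is a diffeomorphism onto its image and $k(\mathcal H)=0$.*

*(iii) The guard $G_{\max}$ contains such a state whenever $\Theta$ allows a knee to reach $\pm\phi_*$.*

The critical angle depends only on the leg. At this angle a sideways blow to the foot turns the leg about its hip without any reaction there, so a landing erases that motion completely.

For two identical solid cylinders with radius-to-length ratio $\rho$, the equation $\Psi=0$ reads
$$\Big(\frac16+\frac{\rho^2}4\Big)^2\sin^2\phi_*=\rho^2\Big(\cos\phi_*+\frac13-\frac{\rho^2}2\Big).$$
Hence $\phi_*=4\sqrt3\,\rho+O(\rho^3)$, and $\rho=0.05$ gives $\phi_*\approx19.7^\circ$.

**Remark 2.** If $J=0$, then (1) does not change sign, so models with infinitely thin legs hide the obstruction. On the other hand, Remark 1 shows that the bound $k(\mathcal H)\ge1$ for $G_{\max}$ persists when the links are slightly asymmetric and the hip gimbals have small masses and offsets.

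## 5. DISCUSSION

For the biped of Section 4.3, smoothing in the original dimension is possible exactly when the guard avoids one knee angle. One auxiliary state removes this restriction, and it serves both knees and every step. The lower bounds concern smooth flows, and place no restriction on simulators which detect and process events.

Several questions remain. The walker constructed for Theorem 4 is a gimbal, and we do not know whether an anthropomorphic design needs two auxiliary states. Lemma 2 does not cover moving arms, closed loops or geared rotors. We have also not studied the numerical conditioning of the augmented problems.

## APPENDIX A. PROOFS

### A.1 Proof of Theorem 1

*Construction.* Let $\Delta^\varepsilon\to\Delta\oplus0_k$ be invertible approximations, and choose such approximations for the other foot as well. The map
$$R^\varepsilon(q,\dot q,z)=(q,\Delta^\varepsilon(q)(\dot q,z)),$$
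followed by the change of stance foot, is an open embedding of $G\times\mathbb R^k$ into $\{h=0\}\times\mathbb R^k$. It converges locally in $C^1$ to $R^0(x,z)=(R(x),0)$.

Let $G^\varepsilon$ be the open subset of $G\times\mathbb R^k$ on which $\dot h\circ R^\varepsilon>0$. Then
$$(int(D)\times\mathbb R^k)\cup G^\varepsilon\cup R^\varepsilon(G^\varepsilon)$$
is a manifold whose boundary is the disjoint union of the last two sets. Glue these by $R^\varepsilon$ to obtain $\mathcal M^\varepsilon$.

Along the seam we use flow charts, as is standard for autonomous systems (Simic et al. (2005); Burden et al. (2015)). If $\varphi$ is the flow of $(f_0,0)$, such a chart sends $(\zeta,t)$ to $\varphi_t(\zeta)$ for $t\le0$ and to $\varphi_t(R^\varepsilon\zeta)$ for $t\ge0$. In it the drift is $\partial_t$, so the drift is smooth on $\mathcal M^\varepsilon$.

Take a smooth nondecreasing function $\chi$ which equals $0$ on $[0,\frac12]$ and $1$ on $[1,\infty)$. Set
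$$F^\varepsilon=(f_0+\chi(h/\varepsilon)\,gu,\ 0),$$
and multiply both costs by $\chi(h/\varepsilon)$. These objects are smooth because the cutoff vanishes near the seam.

*Trajectories.* Fix an admissible triple, and let the relaxed initial states converge to $(\xi_0,0)$. Outside short time windows around the impacts, $h$ is bounded away from zero along the execution. Near that part of the execution, $F^\varepsilon=(f,0)$ for small $\varepsilon$.

Near each pre-impact or post-impact state, $|\dot h|$ is bounded away from zero for every input. A nearby relaxed curve therefore crosses each layer $\{h\le\varepsilon\}$ monotonically, in time $O(\varepsilon)$. It meets $\{h=0\}$ in $G^\varepsilon$, because $G$ is open and $R^\varepsilon\to R^0$.

Gronwall's inequality and induction over the impacts now give convergence of the crossing times, the states on either side, the end point and the cost. The same transversality makes admissibility an open condition on $\xi_0$, and makes the hybrid end point continuous. Since we allowed the initial state to vary with $\varepsilon$, the convergence is locally uniform.

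*Derivatives.* Include $z$ and the accumulated cost in the state, with the resets acting as the identity on the cost. Off the seam the system is
$$\dot x=f_0(x)+\chi(h/\varepsilon)\,w(x,u),$$
where $w$ has no $q$-component. Put $\chi_\varepsilon(t)=\chi(h(x(t))/\varepsilon)$. In a layer, the variation $y$ due to $\delta u$ satisfies
$$\dot y=(Df_0+\chi_\varepsilon\partial_xw)\,y+\chi_\varepsilon\,\partial_uw\,\delta u+\dot\chi_\varepsilon\,\frac{dh\cdot y}{\dot h}\,w .\tag{2}$$
Outside the layers it satisfies the usual variational equation. Since $\int|\dot\chi_\varepsilon|\,dt=1$ over a layer, Gronwall's inequality keeps $y$ bounded there. The last term of (2) has no $q$-component, so $dh\cdot y$ changes by $O(\varepsilon)$ across a layer.

Suppose inductively that $y$ converges to the hybrid variation $y^-$ on entry to the layer before an impact. Put $\sigma=-dh\cdot y^-/\dot h^-$. Superscripts $\pm$ denote values on the two sides of the hybrid impact. These are defined because $u$ is continuous there.

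1. In the incoming layer $\int\dot\chi_\varepsilon\,dt=-1$, so (2) adds $\sigma w^-+o(1)$ to $y$.
2. At the seam, the flow chart sends $y$ to $DR^\varepsilon(y+\sigma_\varepsilon f_0)-\sigma_\varepsilon f_0\circ R^\varepsilon$, where $\sigma_\varepsilon=-dh\cdot y/\dot h\to\sigma$. Afterwards $dh\cdot y/\dot h=-\sigma_\varepsilon$ again.
3. In the outgoing layer $\int\dot\chi_\varepsilon\,dt=1$, so (2) adds $-\sigma w^++o(1)$.

The limit on exit is therefore
$$y^+=DR^0\big(y^-+\sigma(f_0+w)^-\big)-\sigma(f_0+w)^+ .$$
This is the saltation rule for the hybrid variation (Hiskens and Pai (2000)). By induction the variations converge at time $T$, and hence so do the derivatives of the cost. ∎

### A.2 Proof of Theorem 2

Let $x_*\in G$ be the given state. Take $u=0$, a point $\xi_0$ shortly before $x_*$ on its trajectory, and a time $T$ shortly after the impact. In flow-box coordinates the hybrid end-point map is $(\zeta,t)\mapsto(R(\zeta),T-t)$.

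Since $a\ne b$, tilting the walker changes $h$ to first order on $\{h=0\}$. Thus $q\mapsto\theta$ is a submersion on $\{h=0\}$, and the entries of $A=S(\theta)$ can be included among local coordinates there. In frames with $\Delta=S\oplus I$, the end-point map becomes
$$\Phi(A,v,y)=(A,Av,y),\qquad A\in\mathbb R^{c\times c},\quad v\in\mathbb R^c,$$
near a point $(0,v_*,y_*)$. Here $y$ collects the remaining coordinates. After translating $v$ and $y$, and subtracting $Av_*$ from the second target coordinate, we may assume that this point is the origin.

For $\lambda=(B,w,y)\in\mathbb R^n$ with $|\lambda|\le\rho$, and a unit vector $e\in\mathbb R^c$, put
$$Z(\lambda,e)=(we^T+B,\ \rho e,\ y).$$
Direct calculation gives
$$\Phi(Z(\lambda,e))-\Phi(Z(-\lambda,-e))=(2B,2\rho w,2y)=:L\lambda .$$
If $\rho\le1$ and $|\lambda|=\rho$, then $|L\lambda|\ge2\rho^2$.

Now take a relaxation with $k$ auxiliary states. Its end-point map on $\{z=0\}$ is continuous and injective, because it comes from a smooth differential equation. In our coordinates it is a map $\Phi^\varepsilon$ into $\mathbb R^n\times\mathbb R^k$. Fix $\rho$ small. Then fix $\varepsilon$ so that, on the image of $Z$, the first component of $\Phi^\varepsilon$ differs from $\Phi$ by less than $\rho^2$.

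For $0\le t\le1$ define
$$\Gamma(\lambda,te)=t\big[\Phi^\varepsilon(Z(\lambda,e))-\Phi^\varepsilon(Z(-\lambda,-e))\big]+(1-t)(L\lambda,0).$$
This is a continuous odd map on a product of two balls, whose boundary is a centrally symmetric sphere of dimension $n+c-1$.

Where $|\lambda|=\rho$, the first component of $\Gamma$ differs from $L\lambda$ by less than $2\rho^2$, so $\Gamma\ne0$. Where $t=1$, we have $\Gamma\ne0$ because $\Phi^\varepsilon$ is injective and $Z(\lambda,e)\ne Z(-\lambda,-e)$. The Borsuk–Ulam theorem gives $n+k>n+c-1$. ∎

### A.3 Proof of Theorem 3

By Lemma 2, $P$ is triangular with constant diagonal. Lemma 1(iii) and Theorem 1 give $k(\mathcal H)=0$.

The absolute angular velocities in $E_j$ are $(0,\dots,0,1,\dots,1)$, and those in $E_i'$ are $(1,\dots,1,0,\dots,0)$. Both frames have determinant one in these coordinates, so $\det\Delta=\det P/\det M_b$. Finally, $R$ preserves $q$, so it is a diffeomorphism onto its image when $\Delta$ is invertible. ∎

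### A.4 Proof of Theorem 4

The upper bound follows from Lemma 2, Lemma 1(iii) and Theorem 1. By Theorem 2 and Remark 1, it remains to find one walker with a state in $G_{\max}$ whose shape is transversally singular of corank two.

*The walker.* Let all seven joint axes pass through a point $O$, taken as the origin, with unit directions $s_1,\dots,s_7$. Link $l$ has its center of mass at $O$, mass $\eta^{7-l}$ and inertia tensor $\eta^{7-l}I$, where $\eta>0$ is small. In a reference shape let
$$s_1=s_3=s_5=s_7=e:=(0,0,1),\qquad s_{2j}\parallel(w_j,1),$$
$$w_1=(0,1),\quad w_2=(1,2),\quad w_3=(1,0),\qquad a=(2,2,3),\quad b=(1,4,-4).$$
A bar denotes projection onto $e^\perp$. Turning links $2j-1$ and $2j$ together about $e$ rotates $w_j$. Turning link $7$ about $e$ rotates $\bar b$. We work in this four-parameter family of shapes.

*Reduction.* A motion consists of the velocity $v$ of $O$ and angular velocities $\omega_l$ with $\omega_l-\omega_{l-1}\in\mathbb Rs_l$. In $\mathcal V_a$ we have $v=a\times\omega_0$.

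For $i\le6$, the pairing of this motion with $E_i'$ is $\sum_{l\le i}\eta^{7-l}s_{i+1}\cdot\omega_l$. Divide this row of $P$ by $\eta^{7-i}$. The pairings with the three rigid rotations about $b$ are the components of $\sum_l\eta^{7-l}(\omega_l-b\times v)$. The rescaled matrix is smooth up to $\eta=0$, where its rows are
$$s_{i+1}\cdot\omega_i\quad(0\le i\le6),\qquad \omega_7-b\times(a\times\omega_0).$$

Use $\omega_7$ and the joint rates as coordinates. The first seven rows are triangular and invertible in the rates. Eliminating the rates gives $\omega_0=\Pi_1\cdots\Pi_7\,\omega_7$, where $\Pi_j$ is the orthogonal projection onto $s_j^\perp$. This product annihilates $e$, and on $e^\perp$ it equals
$$C_1^{-1}C_2^{-1}C_3^{-1},\qquad C_j=I+w_jw_j^T .$$

Next eliminate the $e$-component of $\omega_7$, and multiply on the right by $C_3C_2C_1$. Since $b\times(a\times\omega)=a(b\cdot\omega)-(a\cdot b)\omega$, the remaining block is
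$$S=C_3C_2C_1-\bar a\bar b^T+(a\cdot b)I .$$

*Transversality.* At the reference shape,
$$C_3C_2C_1=\begin{pmatrix}4&8\\2&10\end{pmatrix},\qquad \bar a\bar b^T=\begin{pmatrix}2&8\\2&8\end{pmatrix},\qquad a\cdot b=-2,$$
so $S=0$. Its derivatives under counterclockwise rotation of $w_1$, $w_2$, $w_3$ and $\bar b$ are
$$\begin{pmatrix}-4&-4\\-5&-2\end{pmatrix},\quad\begin{pmatrix}-8&-12\\-3&8\end{pmatrix},\quad\begin{pmatrix}2&10\\2&4\end{pmatrix},\quad\begin{pmatrix}2&-2\\8&-8\end{pmatrix}.$$
The $(11,12,21)$ entries of the first three have determinant $216$. The functional $5S_{11}-S_{12}-4S_{21}+2S_{22}$ vanishes on those three and equals $-36$ on the fourth. Hence $S$ is a submersion. By the implicit function theorem, for small $\eta>0$ there is a nearby transversally singular shape of corank two.

*A state in the guard.* Rotating $\bar b$ changes $|a-b|$ to first order. Together with rigid rotations about $a$, this gives foot $b$ any prescribed velocity. Choose $V\in\mathcal V_a$ in which that velocity is the vector $b$.

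Every motion in $\mathcal V_b$ has $v\perp b$, so it is orthogonal to the translation with velocity $b$. Hence $\Delta V$ is $V$ minus that translation, and foot $a$ leaves with velocity $-b$. Orient the walker so that its feet are level and $O$ is above them. Then the vector $b$ points downward, and the state lies in $G_{\max}$. ∎

### A.5 Proof of Theorem 5

*Part (i).* The hips divide the walker into three segments, running from $a$ to $p$, from $p$ to $p'$, and from $p'$ to $b$.

Let $\mathcal A_j\subset\mathcal V_a$ consist of the motions in which segment $j$ moves with its first end fixed, earlier segments rest, and later segments translate. Let $\mathcal A_i'\subset\mathcal V_b$ consist of those in which segment $i$ moves with its last end fixed, later segments rest, and earlier segments translate. The ball joints permit these motions.

These subspaces decompose $\mathcal V_a$ and $\mathcal V_b$ into summands of dimensions $4,3,4$. As in Lemma 2, $P$ is block triangular, and only segment $i$ contributes to the $i$-th diagonal block. The middle block is $K_T$.

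Up to transposition, each outer block pairs the motions of a leg about its foot with its motions about its hip. These split into motions within the plane of the leg and rigid rotations about axes in that plane. The two kinds are orthogonal, because the link inertias are symmetric under reflection in the plane. By Lemma 2 the in-plane block is triangular with diagonal $\kappa_0,\kappa_1$.

For the other block, let $\nu$ be the unit normal of the plane, and let $e_0,e_1$ be unit vectors along the links, directed from foot to hip. The two rotations give a point $x$ of the plane the velocities
$$(y\cdot(x-\text{foot}))\,\nu\qquad\text{and}\qquad(y'\cdot(x-\text{hip}))\,\nu,$$
where $y$ and $y'$ are vectors in the plane. Write $y_i=y\cdot e_i$ and $y_i'=y'\cdot e_i$.

The centers of mass have normal velocities $\alpha_0y_0$ and $\ell_0y_0+\alpha_1y_1$ in the first motion. In the second they have $-\beta_0y_0'-\ell_1y_1'$ and $-\beta_1y_1'$. The rotation of link $i$ contributes $I_iy_iy_i'+J_i(y\cdot y'-y_iy_i')$. The pairing is therefore $y'^TKy$, where
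$$K=J\,\mathrm{Id}+(\kappa_0-J_0)e_0e_0^T+(\kappa_1-J_1)e_1e_1^T-\gamma\,e_1e_0^T .$$

The matrix $K-J\,\mathrm{Id}$ has trace $\kappa_0+\kappa_1-J-\gamma\cos\phi$ and determinant $(\kappa_0-J_0)(\kappa_1-J_1)\sin^2\phi$. Hence $\det K=\Psi(\phi)$, and
$$\det P=\pm\kappa_0^2\kappa_1^2\,\det K_T\;\Psi(\phi_a)\Psi(\phi_b).$$

Assumption 1 gives $\Psi(0)<0$ and
$$\Psi(\pi)=J\big[I_0+I_1+m_0\alpha_0(\ell_1-\beta_0)+m_1\beta_1(\ell_0-\alpha_1)\big]>0 .$$
As a quadratic polynomial in $\cos\phi$, $\Psi$ thus has exactly one root in $(-1,1)$, and that root is simple.

*Part (ii).* Choose a smooth unit vector $v(\phi)$ which lies in $\ker K$ at $\pm\phi_*$, and let $v^\perp$ be its counterclockwise quarter turn. Since the zeros of $\Psi$ are simple, $w=Kv/\Psi$ is smooth. Moreover
$$K\,[v\ \ v^\perp]=[w\ \ Kv^\perp]\,\mathrm{diag}(\Psi,1),\qquad\det[w\ \ Kv^\perp]=1 .$$
So $K$ is diagonal in suitable smooth frames. The same holds for the constant form $K_T$, and in these frames $P$ is triangular. Lemma 1(ii) and Theorem 1 give $k(\mathcal H)\le1$.

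Suppose $G$ contains a state with a critical knee. Since $G$ is open and $q\mapsto\theta$ is a submersion on $\{h=0\}$, it contains a state with exactly one critical knee. There $\det P$ vanishes with nonzero differential, and Theorem 2 gives $k(\mathcal H)\ge1$.

If $G$ contains no such state, then $\Delta$ is invertible on an open set containing the configurations of $G$. Hence $R$ is a diffeomorphism onto its image, and Theorem 1 applies with $k=0$.

*Part (iii).* By symmetry, assume the knee of leg $b$ is critical. Move the other leg slightly, so that its knee is not critical and $b-a$ is not parallel to the knee axis $\nu$ of leg $b$.

The kernel of $\Delta$ is then spanned by an out-of-plane rotation $V^0\in\mathcal A_3$. In this motion foot $b$ has a velocity parallel to $\nu$. That velocity is nonzero, since otherwise $\Delta V^0=V^0$.

The image of $\Delta$ is a hyperplane in $\mathcal V_b$, so it contains a two-dimensional space of rigid rotations about $b$. One of these, say $\Delta V$, gives foot $a$ a nonzero velocity $w\perp b-a$.

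Orient the walker so that the vertical is perpendicular to $b-a$ but to neither $w$ nor $\nu$. Choose the sign of $V$ so that $w$ has a positive vertical component. Adding a suitable multiple of $V^0$ to $V$ makes foot $b$ descend and leaves $\Delta V$ unchanged. The resulting state lies in $G_{\max}$. ∎
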